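\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ci}{\perp\!\!\!\perp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\title{Point Identification under Sample Selection\\ When Monotonicity Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Lee bounds allow a treatment to raise selection in some covariate groups and lower it in others. This paper shows that the selection biases of these groups can be made to cancel. I assume that selection bias in the untreated outcome, measured in means or in ranks, depends on covariates only through the selection probability. No variable is excluded from the outcome equation, both equations are nonparametric, and treatment effects are unrestricted. A weighted average treatment effect is point identified if and only if the weighted selection probability has the same distribution in both arms. The average effect on ranks is point identified if and only if the two selection probabilities are exchangeable. Under a connected support condition, such weights exist exactly when unconditional monotonicity is refuted. I give a root-$N$ asymptotically normal estimator with machine learning first stages. Absent selection on gains, the sharp bounds for always-takers are given by optimal transport costs.
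\end{abstract}

\section{Introduction}

Randomization does not identify the effect of a program on wages if the program also changes who works. The classical remedies rely on an excluded variable, a functional form, or subjects who are selected with probability near one. When none of these is credible, researchers report bounds.

Lee (2009) derives such bounds assuming that treatment moves everyone's selection in the same direction. Semenova (2025) finds evidence against this assumption in the JobCorps experiment, where training raises employment for some observable groups and lowers it for others. Her generalized bounds trim treated outcomes in the first groups and control outcomes in the second. The effect is point identified only where the selection response is exactly zero, which is typically a null set.

This paper shows that a change of sign is a source of identification. Take two groups. Treatment raises the employment rate from $0.4$ to $0.6$ in one and lowers it from $0.6$ to $0.4$ in the other. As in the classical selection model, let the selection bias in mean wages be an unknown function $\lambda$ of the employment rate. The two treatment-control wage gaps are biased by $\lambda(0.6)-\lambda(0.4)$ and $\lambda(0.4)-\lambda(0.6)$. Neither group's effect is identified, but their average is. The groups may differ arbitrarily in wage levels and in treatment effects.

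Theorem \ref{th:id} determines exactly how far this argument extends. For means, the biases cancel if and only if the covariate weights give the selection probability the same distribution in the two arms. The argument also survives in a nonseparable model with an unknown copula between the outcome and selection. There the \emph{pair} of selection probabilities must be exchangeable, and the identified parameter is the average effect on percentile ranks. No smooth nonlinear transformation of ranks has this property.

Theorem \ref{th:exist} gives the size of the largest subpopulation with an identified effect. If the selection probabilities have a density that is positive on a connected open set and zero elsewhere, this size is positive if and only if the selection effect takes both signs. Theorem \ref{th:bounds} returns to the always-takers. The width of generalized Lee bounds is of the order of the mean absolute selection effect. With a common bias function and no selection on gains, the sharp width is instead of the order of a Wasserstein distance, in which positive and negative selection effects offset each other.

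The identified effects are estimable at the parametric rate. I construct explicit weights that serve for both means and ranks, and write the effect as a ratio of two matrix traces. Theorem \ref{th:clt} proves asymptotic normality with first stages converging at rate $o(N^{-1/4})$ in mean square. The estimator requires no classification of subjects, no sup-norm rate and no extreme quantiles.

These results have two costs. The common bias function is standard in the selection literature, but it is untestable, and Lee bounds do not need it. In addition, as with the local average treatment effect of Imbens and Angrist (1994), the selection behavior of the population determines whose effect is identified.

\paragraph{Literature review.}
That selection bias is a function of the selection probability is the basis of Heckman (1979), Ahn and Powell (1993), Angrist (1997), and Das, Newey and Vella (2003). The rank version follows the copula model of Arellano and Bonhomme (2017). Without an excluded variable, the semiparametric linear model is generally not point identified (Chamberlain, 1986), and Honor\'e and Hu (2020) characterize its identified set. Point identification can be restored at infinity (Andrews and Schafgans, 1998; D'Haultf\oe uille and Maurel, 2013) or by symmetry of the errors (Chen and Zhou, 2010).

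The closest results are those of Escanciano, Jacho-Ch\'avez and Lewbel (2016), Pan and Zhang (2024), and Kim and Lee (2026). They combine index sufficiency with a linear index in the outcome equation, so that nonlinearity of selection acts as an instrument. I drop linearity and leave treatment effects unrestricted. The bias function is then not identified at all, and the question is which effects do not depend on it. To my knowledge, this question has not been answered before. The idea of differencing out the bias at equal selection probabilities is due to Ahn and Powell (1993), and Behaghel et al.\ (2015) equalize response rates using survey effort. Here no subject needs to have equal selection probabilities in the two arms.

A complementary line of work weakens the assumptions behind the bounds. Semenova, Khandamiryan and Korobka (2026) derive and estimate sharp covariate-based bounds without monotonicity. My measure of the size of a weighted subpopulation is that of Poirier and S\l oczy\'nski (2024). The estimator uses density weighting (Powell, Stock and Stoker, 1989), series estimation of quadratic functionals (Laurent, 1996), a doubly robust Mann--Whitney score (Mao, 2018), and cross-fitting (Chernozhukov et al., 2018).

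Section \ref{sec:setup} reviews the bounds and states the model. Section \ref{sec:id} contains the identification results. Sections \ref{sec:mom} and \ref{sec:est} construct the moment functions and the estimator, and Section \ref{sec:theory} gives its asymptotic theory. Proofs are in Appendix \ref{sec:proofs}.

\section{The Sample Selection Model}
\label{sec:setup}

\subsection{Overview of generalized Lee bounds}

Let $D\in\{0,1\}$ be the treatment and $X$ the covariates. The potential outcomes are $Y(d)$ and the potential selection indicators are $S(d)$. We observe $N$ independent copies of $W=(D,X,S,SY)$, where $S=S(D)$ and $Y=Y(D)$. Define
\[
\mu_d(x)=\Pr(D=d\mid X=x),\qquad s_d(x)=\Pr(S=1\mid D=d,X=x),
\]
and write $s=(s_0,s_1)$ and $\tau=s_1-s_0$. Let $P_d(\cdot\mid x)$ be the law of $Y$ given $D=d$, $S=1$, $X=x$. Its CDF is $G_d(\cdot\mid x)$ and its mean is $m_d(x)$. I omit the argument $X$ when no confusion can arise.

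\begin{assumption}{1}[Design and outcomes]\label{as:1}
(a) $(Y(0),Y(1),S(0),S(1))\ci D\mid X$, $s_d>0$, and $\mu_d\ge\kappa>0$. (b) Each $G_d(\cdot\mid x)$ is continuous. (c) $\E|m_d(X)|<\infty$ and $\int|y-m_d(x)|\,P_d(dy\mid x)\ge\sigma>0$.
\end{assumption}

Part (c) is needed only for results about means. \emph{Conditional monotonicity} requires $S(1)\ge S(0)$ on $\mathcal X_{\rm help}=\{\tau>0\}$, $S(1)\le S(0)$ on $\mathcal X_{\rm hurt}=\{\tau<0\}$, and $S(1)=S(0)$ on $\mathcal X_0=\{\tau=0\}$. Under this condition, the average effect for always-takers is $\beta_0=\E[w_A(X)\beta(X)]$, where
\[
\beta(x)=\E[Y(1)-Y(0)\mid S(0)=S(1)=1,X=x],\qquad w_A=\frac{\min(s_0,s_1)}{\E\min(s_0,s_1)}.
\]
Let $p=\min(s_0,s_1)/\max(s_0,s_1)$. The conditional bounds $\beta_L(x)\le\beta_U(x)$ are the two values of $m_1-m_0$ obtained when the mean of the arm with the higher selection rate is replaced by the mean of its top or bottom fraction $p$. The generalized Lee bounds of Semenova (2025) are $\beta_L=\E[w_A\beta_L(X)]$ and $\beta_U=\E[w_A\beta_U(X)]$.

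\subsection{Index sufficiency}

I use one of two assumptions. Each restricts only the untreated outcome.

\begin{assumption}{M}[Index sufficiency in means]\label{as:M}
There are functions $\gamma$ and $\lambda$, with $\E|\lambda(s_d(X))|<\infty$, such that
$\E[Y(0)\mid S(d)=1,X]=\gamma(X)+\lambda(s_d(X))$ for $d=0,1$.
\end{assumption}

\begin{assumption}{R}[Index sufficiency in ranks]\label{as:R}
$Y(0)=h(X,U)$, where $U$ is scalar and $h(x,\cdot)$ is strictly increasing. There is a measurable family $(A_u)_{u\in(0,1]}$ of continuous CDFs such that, for $d=0,1$, the CDF of $U$ given $S(d)=1$ and $X$ is $A_{s_d(X)}$.
\end{assumption}

The leading case is the \emph{threshold model} $S(d)=1\{V\le s_d(X)\}$, with $V$ uniform on $(0,1)$ and independent of $X$. It satisfies conditional monotonicity. Assumption \ref{as:M} holds if $\E[Y(0)\mid X,V]=\gamma(X)+k(V)$, with $\lambda(u)=u^{-1}\int_0^uk$ subject to the stated integrability. Assumption \ref{as:R} holds if $Y(0)$ is continuously distributed given $X$ and the copula of $(Y(0),V)$ does not depend on $X$. It permits arbitrary heteroskedasticity and does not depend on the scale of the outcome.

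Neither assumption requires monotonicity. One may use a different $V_d$ in each arm, provided that $(X,Y(0),V_0)$ and $(X,Y(0),V_1)$ have the same law. Compliers and defiers can then coexist at the same covariate value.

\section{Identification}
\label{sec:id}

\subsection{Point-identified effects}

For subjects selected under treatment, define the conditional effects on means and on ranks:
\begin{align*}
\Delta^M(x)&=\E[Y(1)-Y(0)\mid S(1)=1,X=x],\\
\Delta^R(x)&=\E[G_0(Y(1)\mid x)-G_0(Y(0)\mid x)\mid S(1)=1,X=x].
\end{align*}
The second measures how far treatment moves a subject up the wage distribution of comparable employed controls. Let $\Delta^\varphi$ be defined like $\Delta^R$ with $\varphi\circ G_0$ in place of $G_0$. The observed contrasts are
\[
\delta^M=m_1-m_0,\qquad \delta^R(x)=\int G_0(y\mid x)\,P_1(dy\mid x)-\tfrac12 .
\]

A \emph{weight} is a bounded function $w\ge0$ with $\E w(X)=1$. The targets are $\theta^\star_w=\E[w(X)\Delta^\star(X)]$ for $\star\in\{M,R,\varphi\}$. Each is an average of individual causal effects with nonnegative weights.

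\begin{definition}[Balanced and reversible weights]
Let $\nu(B)=\E[w(X)1\{s(X)\in B\}]$ be the weighted law of $(s_0,s_1)$, with marginals $\nu_0$ and $\nu_1$. The weight is \emph{balanced} if $\nu_0=\nu_1$. It is \emph{reversible} if $\nu$ is invariant under $(u,v)\mapsto(v,u)$.
\end{definition}

Reversible weights are balanced. Both properties are determined by the law of $(D,X,S)$. A parameter is point identified at a given law of $W$ if it has the same value in every latent model that obeys the assumptions and generates that law.

\begin{theorem}[Point-identified effects]\label{th:id}
Fix any law of $W$ and any weight $w$, and suppose Assumption \ref{as:1} holds.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:M}, $\theta^M_w$ is point identified if and only if $w$ is balanced. In that case $\theta^M_w=\E[w\delta^M]$.
\item[(b)] Under Assumption \ref{as:R}, $\theta^R_w$ is point identified if and only if $w$ is reversible. In that case $\theta^R_w=\E[w\delta^R]$.
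\item[(c)] Under Assumption \ref{as:R}, if $\varphi\in C^2[0,1]$ is not affine, $\theta^\varphi_w$ is point identified if and only if $w=0$ almost surely outside $\mathcal X_0$.
\end{enumerate}
All three statements remain true if the threshold model is also imposed.
\end{theorem}

Think of a covariate value as an arrow from $s_0(x)$ to $s_1(x)$. Mean biases cancel around every closed cycle of arrows, and the set $\mathcal X_0$ supplies the cycles of length one. Rank biases cancel between opposite arrows but not around longer cycles. The obstruction is the one behind nontransitive dice.

\begin{remark}[Outcome units in the nonseparable model]
Suppose Assumption \ref{as:R} holds, $w$ is reversible, and each $G_0(\cdot\mid x)$ is strictly increasing on $\mathbb R$. Let $t$ be the unique solution of $\E[w\int G_0(y-t\mid X)P_1(dy\mid X)]=1/2$. Applying part (b) to shifts of $Y(1)$ shows that $t$ lies in every closed interval that contains $Y(1)-Y(0)$ almost surely. In particular, $t$ equals the treatment effect when that effect is constant.
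\end{remark}

\begin{remark}[Departures from index sufficiency]
If $w$ is reversible and depends on $X$ only through $s(X)$, the formulas in (a) and (b) need only that the average bias $\E[\delta^\star-\Delta^\star\mid s(X)=(u,v)]$ be antisymmetric in $(u,v)$. If instead a term $\widetilde\lambda(X,s_d)$, $\Gamma$-Lipschitz in its second argument, is added in Assumption \ref{as:M}, the error in (a) is at most $\Gamma\,\E[w|\tau|]$.
\end{remark}

\subsection{Existence of identifying weights}

A subpopulation is an inclusion probability $q(X)\in[0,1]$. It has size $\E q$ and, if this is positive, weight $q/\E q$. Let $\alpha_M$ and $\alpha_R$ be the largest sizes of subpopulations with balanced and reversible weights, set to zero if there are none. A superscript $\top$ denotes the swap of the two coordinates of a function or measure.

\begin{theorem}[The role of monotonicity]\label{th:exist}
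Let $\Pi$ be the law of $s(X)$.
\begin{enumerate}
\item[(a)] The largest sizes are attained and equal
\[
\alpha_M=\inf_{\lambda\in C[0,1]}\E\big(1-\lambda(s_1)+\lambda(s_0)\big)_+,\qquad \alpha_R=1-\mathrm{TV}(\Pi,\Pi^\top).
\]
\item[(b)] If $\tau\ge0$ almost surely, or $\tau\le0$ almost surely, then $\alpha_M=\alpha_R=\Pr(\mathcal X_0)$.
\item[(c)] Suppose $\Pi$ has a density $f$ and $\{f>0\}$ is open and connected. Then
\[
\alpha_M>0\iff\alpha_R>0\iff\Pr(\mathcal X_{\rm help})>0\ \text{ and }\ \Pr(\mathcal X_{\rm hurt})>0 .
\]
\end{enumerate}
\end{theorem}

The last condition is the one that Semenova (2025) uses to refute unconditional monotonicity.

\begin{example}[Logistic selection]\label{ex:1}
Let $s_d$ be the logistic transform of $a_d+X'\pi_d$, where $X$ is standard normal and $\pi_0,\pi_1$ are linearly independent. Then $f>0$ on $(0,1)^2$, and the reversible subpopulation $q=\min(1,f^\top/f)(s(X))$ gives every subject positive weight. If $\|\pi_0\|=\|\pi_1\|$, the sum and difference of the two indices are independent, and the swap changes the sign of the difference. Hence
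$\alpha_R=2\min\{\Pr(\mathcal X_{\rm help}),\Pr(\mathcal X_{\rm hurt})\}$.
If a quarter of subjects are hurt, the identified effect covers half of the covariate population. If half are hurt, it covers all of it.
\end{example}

\subsection{Sharp bounds for the always-takers}

The always-takers' weight $w_A$ need not be balanced, but cancellation still tightens the bounds.

\begin{assumption}{2}[Always-takers]\label{as:2}
Conditional monotonicity holds, $s_d\ge\kappa$, and $|SY|\le\bar y$. Assumption \ref{as:M} holds with $\lambda$ Lipschitz on $[\kappa,1]$ with a given constant $L>0$. There is no selection on gains: $\Delta^M(X)=\beta(X)$.
\end{assumption}

The last condition holds in the classical model $Y(d)=\gamma_d(X)+\varepsilon$. In the separable threshold model with $|Y(0)|\le\bar y$, the Lipschitz condition holds with $L=2\bar y/\kappa$, because $\lambda'(u)=(k(u)-\lambda(u))/u$. Assumption \ref{as:2} itself does not bound outcomes that are never observed.

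Call $\rho:[\kappa,1]^2\to[0,\infty)$ \emph{admissible} if it obeys the triangle inequality, $\rho(u,v)\le L|u-v|$, and almost surely
\begin{equation}\label{eq:adm}
\rho(s_0,s_1)\le\beta_U(X)-\delta^M(X),\qquad \rho(s_1,s_0)\le\delta^M(X)-\beta_L(X).
\end{equation}
The proof shows that there is a largest admissible function $\rho^*$. It plays the role of a shortest-path cost, with the conditional Lee bounds as edge lengths. Let $T(\nu_0,\nu_1)$ be the minimum of $\int\rho^*$ over couplings of $\nu_0$ and $\nu_1$, and let $\mathcal W_1(\nu_0,\nu_1)$ be the corresponding minimum for the cost $|u-v|$.

\begin{theorem}[Sharp bounds]\label{th:bounds}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. Let $\nu_0,\nu_1$ correspond to $w_A$, and let $\delta_A=\E[w_A\delta^M]$. The identified set for $\beta_0$ is
\begin{equation}\label{eq:sharp}
\big[\,\delta_A-T(\nu_1,\nu_0),\ \ \delta_A+T(\nu_0,\nu_1)\,\big]\subseteq[\beta_L,\beta_U].
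\end{equation}
Its width lies between $\min(2L,\sigma)\,\mathcal W_1(\nu_0,\nu_1)$ and $2L\,\mathcal W_1(\nu_0,\nu_1)$, whereas $\beta_U-\beta_L\ge\sigma\,\E[w_A|\tau|]$. If some balanced weight puts mass outside $\mathcal X_0$, both endpoints lie strictly inside $(\beta_L,\beta_U)$, whatever the value of $L$.
\end{theorem}

Generalized Lee bounds pay for moving each always-taker from her own $s_0$ to her own $s_1$. The bounds \eqref{eq:sharp} pay only for the net change in the distribution. In the introductory example with equal groups and outcomes uniform on $[0,1]$ in every cell, the former are $[-1/6,1/6]$ and the latter reduce to $\{0\}$.

\section{Debiased Moment Functions}
\label{sec:mom}

\subsection{Mirror weights}

Fix a function $b\ge0$ of class $C^4$ with compact support in $(0,1)^2$, and let $\delta$ denote either $\delta^M$ or $\delta^R$. Suppose $s(X)$ has a density $f$ on the support of $b$. Define
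\[
F=bf,\qquad H(u,v)=F(u,v)\,\E[\delta(X)\mid s(X)=(u,v)],\qquad Z=\int FF^\top .
\]
If $Z>0$, the \emph{mirror weight} is $w(x)=(bF^\top)(s(x))/Z$. It weights a subject by the density of subjects whose two selection probabilities are hers in reverse order. The weighted density of $s(X)$ is $FF^\top/Z$, so $w$ is reversible. Under the corresponding Assumption \ref{as:M} or \ref{as:R}, Theorem \ref{th:id} gives
\begin{equation}\label{eq:theta}
\theta:=\frac{\int HF^\top}{\int FF^\top}=\E[w\delta]=\theta_w .
\end{equation}
When the equivalent conditions of Theorem \ref{th:exist}(c) hold, $\{f>0\}$ contains a point of the diagonal, and any $b$ that is positive there gives $Z>0$.

\subsection{Moment functions}

Let $c(y,y')=y-y'$ for means and $c(y,y')=\sgn(y-y')/2$ for ranks. Then $\delta=\iint c\,dP_1\,dP_0$. Define
\[
c_1(y,x)=\int c(y,y')P_0(dy'\mid x),\qquad c_0(y,x)=\int c(y',y)P_1(dy'\mid x),
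\]
and the residuals
\[
\xi_d=\frac{1\{D=d\}}{\mu_d}(S-s_d),\qquad \zeta_d=\frac{1\{D=d\}S}{\mu_d}\big(c_d(Y,X)-\delta\big).
\]

\begin{definition}[Debiased moment functions]
For $\psi\in C^2([0,1]^2)$ vanishing outside the support of $b$, let
\begin{equation}\label{eq:g}
g_F(\psi)=\psi(s)+\sum_{d=0}^1\partial_d\psi(s)\,\xi_d,\qquad
g_H(\psi)=\delta\,g_F(\psi)+\sum_{d=0}^1\frac{\psi(s)}{s_d}\,\zeta_d ,
\end{equation}
where $\partial_d$ is the derivative in $s_d$ and $\psi(s)/s_d$ is zero outside the support of $b$.
\end{definition}

Both functions are linear in $\psi$. Their conditional means given $X$ are $\psi(s)$ and $\delta\psi(s)$.

\section{Overview of Estimation and Inference}
\label{sec:est}

Let $\phi_0=1$ and $\phi_j(u)=\sqrt2\cos(\pi ju)$ for $j\ge1$. Set $\psi_{jk}(u,v)=b(u,v)\phi_j(u)\phi_k(v)$. The cosine coefficients of $F$ and $H$ are $F_{jk}=\E g_F(\psi_{jk})$ and $H_{jk}=\E g_H(\psi_{jk})$. By Parseval's identity, $\int HF^\top=\sum_{j,k}H_{jk}F_{kj}$. Write $\E_N$ for the sample average.

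\begin{algo}[Mirror-weighted estimator]\label{alg}
\mbox{}
\begin{enumerate}
\item Split the sample into a fixed number $K\ge2$ of equal folds. For each fold, estimate $\mu_d$, $s_d$ and $P_d$ from the other folds. Plug these estimates, and the implied $\widehat c_d$ and $\widehat\delta$, into \eqref{eq:g} to obtain $\widehat g_F$ and $\widehat g_H$.
\item For $0\le j,k<J$, compute the matrices $\widehat{\mathbf F}_{jk}=\E_N\widehat g_F(\psi_{jk})$ and $\widehat{\mathbf H}_{jk}=\E_N\widehat g_H(\psi_{jk})$. Set
\[
\widehat Z=\tr(\widehat{\mathbf F}^2),\qquad \widehat\theta=\tr(\widehat{\mathbf H}\widehat{\mathbf F})/\widehat Z .
\]
\item With $\widehat\psi_F=\sum\widehat{\mathbf F}_{kj}\psi_{jk}$ and $\widehat\psi_H=\sum\widehat{\mathbf H}_{kj}\psi_{jk}$, compute
\[
\widehat\chi=\widehat Z^{-1}\big\{\widehat g_H(\widehat\psi_F)+\widehat g_F(\widehat\psi_H)-2\widehat\theta\,\widehat g_F(\widehat\psi_F)\big\},\qquad \widehat\Omega=\E_N\widehat\chi^2 .
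\]
Report $\widehat\theta\pm z_{1-\alpha/2}(\widehat\Omega/N)^{1/2}$, where $z_{1-\alpha/2}$ is the normal quantile.
\end{enumerate}
\end{algo}

For means, only $\widehat m_d$ is needed, and $\widehat P_d$ may be taken to be the point mass at $\widehat m_d$. The bias function and the copula are never estimated.

\section{Asymptotic Theory}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}{3}[Smoothness]\label{as:3}
$F$ and $H$ are of class $C^4$ on $[0,1]^2$, and $Z>0$. For means, $|SY|\le\bar y$.
\end{assumption}

The functions $F$ and $H$ have two arguments whatever the dimension of $X$. Define the first-stage error
\[
e(x)=|\widehat\mu_1-\mu_1|(x)+\sum_d|\widehat s_d-s_d|(x)+\sum_d\ell_d(x),
\]
where $\ell_d=|\widehat m_d-m_d|$ for means and $\ell_d=\mathrm{TV}(\widehat P_d,P_d)$ for ranks.

\begin{assumption}{4}[First-stage rates]\label{as:4}
The estimates obey $\widehat\mu_0+\widehat\mu_1=1$, $\widehat\mu_d\ge\kappa$, $\widehat s_d\in[0,1]$ and, for means, $|\widehat m_d|\le\bar y$. There is a sequence $\epsilon_N=o(N^{-1/4})$ such that $\int e^2dP_X\le\epsilon_N^2$ in every fold with probability approaching one.
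\end{assumption}

\subsection{Main result}

Let $\psi_F=bF^\top$ and $\psi_H=bH^\top$, and define
\[
\chi=Z^{-1}\{g_H(\psi_F)+g_F(\psi_H)-2\theta g_F(\psi_F)\},\qquad\Omega=\E\chi^2 .
\]

\begin{theorem}[Root-$N$ inference]\label{th:clt}
Suppose Assumptions \ref{as:1}, \ref{as:3} and \ref{as:4} hold, $J/N^{1/16}\to\infty$, and $J=O(N^{1/12})$. Then $\E\chi=0$, $\widehat\Omega\to_P\Omega$, and
\[
\sqrt N(\widehat\theta-\theta)=\sqrt N\,\E_N\chi+o_P(1)\Rightarrow N(0,\Omega).
\]
If $\Omega>0$, the interval in Algorithm \ref{alg} therefore has asymptotic coverage $1-\alpha$ for $\theta^M_w$ under Assumption \ref{as:M}, or for $\theta^R_w$ under Assumption \ref{as:R}. Coverage is uniform over any class of laws on which $\kappa$ and $\bar y$ are fixed, the $C^4$ norms of $F$ and $H$ are bounded, $Z$ and $\Omega$ are bounded away from zero, and Assumption \ref{as:4} holds uniformly.
\end{theorem}

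In Example \ref{ex:1}, $Z>0$ for every nonzero $b$, and $F,H\in C^4$ whenever $\delta$ has four bounded continuous derivatives. For a sparse first stage with the usual rate $(s_*\log p_*/N)^{1/2}$, where $s_*$ of $p_*$ regressors are relevant, Assumption \ref{as:4} asks that $s_*\log p_*=o(\sqrt N)$.

\paragraph{Conclusion.}
Under index sufficiency, a treatment that draws some groups into the sample and pushes others out reveals an average causal effect without an instrument. A treatment that moves every group in the same direction does not. I have not developed distribution theory for the transport bounds \eqref{eq:sharp} or applied the estimator to data. Both are natural next steps.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Notation and technical lemmas}

Let $\mathcal A$ be the set of functions in $C^1[0,1]$ that vanish near zero. Integrals of these functions determine finite measures on $(0,1]$, and integrals of products $a_1(u)a_2(v)$ determine finite measures on $(0,1]^2$. A countable subset of $\mathcal A$ separates the points of $(0,1]$. For $a\in\mathcal A$, the function $k_a(v)=(va(v))'$ is bounded and
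\begin{equation}\label{eq:ka}
u^{-1}\int_0^uk_a(v)\,dv=a(u).
\end{equation}
In each construction below, $(X,D)$ has its observed law and the latent variables are independent of $D$ given $X$. Such a model generates the law of $W$ if $\Pr(S(d)=1\mid X)=s_d$ and $Y(d)$ has law $P_d$ given $S(d)=1$ and $X$.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $P$ have mean $m$ and $\int|y-m|\,dP\ge\sigma$. There is a function $\eta$ with $|\eta|\le2/\sigma$, $\int\eta\,dP=0$ and $\int y\eta\,dP=1$.
\end{lemma}

\begin{proof}
Take $\eta(y)=\{\sgn(y-m)-\int\sgn(y'-m)P(dy')\}/\int|y'-m|P(dy')$.
\end{proof}

\begin{lemma}[Horowitz and Manski, 1995]\label{lem:hm}
Let $P$ be atomless with finite mean, and let $p\in(0,1]$. The means of probability measures $Q\le P/p$ fill the interval between the means of the bottom and top fractions $p$ of $P$. Mixtures of these two truncated laws attain every value in it.
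\end{lemma}

\subsection{Proofs for Section \ref{sec:id}}

\begin{proof}[Proof of Theorem \ref{th:id}]
\textbf{Step 1. Sufficiency in (a).} By Assumptions \ref{as:1}(a) and \ref{as:M},
\begin{equation}\label{eq:bias}
\delta^M-\Delta^M=\E[Y(0)\mid S(1)=1,X]-\E[Y(0)\mid S(0)=1,X]=\lambda(s_1)-\lambda(s_0).
\end{equation}
The weighted mean of the right side is $\int\lambda\,d(\nu_1-\nu_0)$, which is zero for balanced $w$.

\textbf{Step 2. Necessity in (a).} Suppose $\nu_0\ne\nu_1$, and choose $a\in\mathcal A$ with $\int a\,d(\nu_1-\nu_0)\ne0$. Use the threshold model, and draw $Y(1)$ from $P_1(\cdot\mid X)$ independently of $V$. Put $t(x,v)=\epsilon\{k_a(v)-a(s_0(x))\}$, and let $\eta_x$ be the function of Lemma \ref{lem:tilt} for $P_0(\cdot\mid x)$. Given $X=x$ and $V=v\le s_0(x)$, draw $Y(0)$ from
\[
\{1+t(x,v)\eta_x(y)\}P_0(dy\mid x).
\]
This is a probability law for all $(x,v)$ when $|\epsilon|$ is small. For $v>s_0(x)$, draw $Y(0)$ from $P_0(\cdot\mid x)$ shifted by $t(x,v)$.

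By \eqref{eq:ka}, $t(x,\cdot)$ averages to zero over $(0,s_0(x))$, so the model generates the law of $W$. Also, $\E[Y(0)\mid X,V]=m_0-\epsilon a(s_0)+\epsilon k_a(V)$, so Assumption \ref{as:M} holds with $\lambda=\epsilon a$. By \eqref{eq:bias}, $\theta^M_w=\E[w\delta^M]-\epsilon\int a\,d(\nu_1-\nu_0)$, which varies with $\epsilon$.

\textbf{Step 3. Sufficiency in (b) and (c).} Under Assumption \ref{as:R}, strict monotonicity of $h$ gives $G_0(h(x,t)\mid x)=A_{s_0(x)}(t)$. Hence
\begin{equation}\label{eq:rank}
\theta^\varphi_w=\E\Big[w\int\varphi(G_0)\,dP_1\Big]-\int I_\varphi\,d\nu,\qquad I_\varphi(u,v)=\int\varphi(A_u)\,dA_v .
\end{equation}
The first term is identified. Write $I$ for $I_\varphi$ when $\varphi$ is the identity. Then $I(u,v)$ is the probability that a draw from $A_v$ exceeds an independent draw from $A_u$. Ties have probability zero, so $I(u,v)+I(v,u)=1$. For reversible $w$ this gives $\int I\,d\nu=1/2$, and thus $\theta^R_w=\E[w\delta^R]$. For (c), note that $I_\varphi(u,u)=\int_0^1\varphi$ for every continuous $A_u$.

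\textbf{Step 4. Observationally equivalent rank models.} Take $a_1,a_2\in\mathcal A$ and $B_1,B_2\in C^1[0,1]$ with $B_i(0)=B_i(1)=0$. Let $(U,V)$ be independent of $X$, with density
\[
1+\epsilon\{B_1'(t)k_{a_1}(v)+B_2'(t)k_{a_2}(v)\},\qquad(t,v)\in(0,1)^2 .
\]
It is positive for small $|\epsilon|$, and $V$ is uniform. By \eqref{eq:ka}, the CDF of $U$ given $V\le u$ is
\[
A_u(t)=t+\epsilon C_u(t),\qquad C_u=a_1(u)B_1+a_2(u)B_2,
\]
a strictly increasing bijection of $[0,1]$. Use the threshold model, draw $Y(1)$ from $P_1(\cdot\mid X)$ independently of $(U,V)$, and set
\[
Y(0)=h(X,U),\qquad h(x,t)=G_0^{-1}\big(A_{s_0(x)}(t)\mid x\big).
\]
The quantile function of a continuous CDF is strictly increasing on $(0,1)$, so Assumption \ref{as:R} holds. Given $X$ and $S(0)=1$, the variable $A_{s_0}(U)$ is uniform, so $Y(0)$ has law $P_0$. All these models therefore generate the law of $W$. By \eqref{eq:rank}, point identification requires $\int I_\varphi\,d\nu$ to be constant in $\epsilon$ near zero.

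\textbf{Step 5. Necessity in (b).} Choose $B_1=t(1-t)$ and $B_2=t^2(1-t)$. Then $\int B_iB_i'=0$ and $\int B_1B_2'=-\int B_2B_1'=1/60$. Thus
\[
I(u,v)=\int_0^1(t+\epsilon C_u)(1+\epsilon C_v')\,dt
=\frac12+\epsilon\int_0^1(C_u-C_v)+\frac{\epsilon^2}{60}\{a_1(u)a_2(v)-a_2(u)a_1(v)\}.
\]
The coefficient of $\epsilon^2$ must have $\nu$-integral zero for all $a_1,a_2\in\mathcal A$. This means $\nu=\nu^\top$.

\textbf{Step 6. Necessity in (c).} Take $a_1=a$, $B_1=B$ and $a_2=0$. Since $\int\varphi(A_u)\,dA_u=\int_0^1\varphi$, uniformly in $(u,v)$,
\begin{align*}
I_\varphi(u,v)-\int_0^1\varphi&=\epsilon\{a(v)-a(u)\}\int_0^1\varphi\big(t+\epsilon a(u)B(t)\big)B'(t)\,dt\\
&=\{a(v)-a(u)\}\Big(\epsilon\int\varphi B'-\frac{\epsilon^2}{2}\,a(u)\int\varphi''B^2\Big)+O(\epsilon^3).
\end{align*}
Both coefficients must have $\nu$-integral zero for all $a$ and $B$. As $\varphi$ is not constant, some $B$ has $\int\varphi B'\ne0$, and so $\nu_0=\nu_1$. As $\varphi$ is not affine, some $B$ has $\int\varphi''B^2\ne0$. Therefore
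\[
0=\int a(u)\{a(v)-a(u)\}\,d\nu=-\frac12\int\{a(v)-a(u)\}^2\,d\nu ,
\]
where the second equality uses $\nu_0=\nu_1$. This holds for every $a\in\mathcal A$, so $\nu$ is concentrated on the diagonal.

Steps 2 and 4 use only threshold models, which proves the final claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
\textbf{Step 1. Part (a).} The set $\{q\in L^\infty(P_X):0\le q\le1\}$ is convex and weak-$*$ compact. The map
\[
(q,\lambda)\mapsto\E\big[q\{1-\lambda(s_1)+\lambda(s_0)\}\big],\qquad\lambda\in C[0,1],
\]
is affine and continuous in each argument. By the minimax theorem (Sion, 1958), the supremum over $q$ and the infimum over $\lambda$ can be interchanged. The infimum over $\lambda$ is $\E q$ if $q$ is balanced or zero, and $-\infty$ otherwise. The supremum over $q$ is $\E(1-\lambda(s_1)+\lambda(s_0))_+$. This gives $\alpha_M$. It is attained because the balance constraints are weak-$*$ closed.

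A reversible subpopulation induces a symmetric measure dominated by $\Pi$, and hence by $\Pi\wedge\Pi^\top$. The latter measure is symmetric, has mass $1-\mathrm{TV}(\Pi,\Pi^\top)$, and is induced by $q=\{d(\Pi\wedge\Pi^\top)/d\Pi\}(s(X))$.

\textbf{Step 2. Part (b).} Balance implies $\E[q\tau]=0$. If $\tau$ has one sign, $q$ must vanish outside $\mathcal X_0$. The indicator of $\mathcal X_0$ attains the size $\Pr(\mathcal X_0)$.

\textbf{Step 3. Part (c).} Here $\Pr(\mathcal X_0)=0$. Since $\alpha_R\le\alpha_M$, part (b) shows that positivity of either size forces both signs of $\tau$. Conversely, if both signs occur, the connected set $O=\{f>0\}$ meets both sides of the diagonal and so contains a diagonal point. Then $O\cap O^\top$ is open and nonempty, and $\alpha_R=\int\min(f,f^\top)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounds}]
Let $\Lambda$ be the set of $L$-Lipschitz functions on $[\kappa,1]$ such that
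\[
\beta_\lambda:=\delta^M+\lambda(s_0)-\lambda(s_1)\in[\beta_L(X),\beta_U(X)]\quad\text{almost surely}.
\]
This set is convex and contains zero. It is closed under uniform convergence and, after the normalization $\lambda(1)=0$, compact.

\textbf{Step 1. The identified set is $\{\delta_A+\int\lambda\,d(\nu_0-\nu_1):\lambda\in\Lambda\}$.} In any model obeying the assumptions, \eqref{eq:bias} gives $\beta=\Delta^M=\beta_\lambda$. The always-takers are a fraction $p$ of the selected subjects in the arm with the higher selection rate, and all of the selected subjects in the other arm. Lemma \ref{lem:hm} then gives $\lambda\in\Lambda$.

Conversely, fix $\lambda\in\Lambda$ and choose $(S(0),S(1))$ conditionally monotone with the observed rates.

On $\mathcal X_{\rm help}$, Lemma \ref{lem:hm} gives $Q\le P_1/p$ with mean $m_0+\beta_\lambda$. Give always-takers $Y(1)\sim Q$ and $Y(0)\sim P_0$. Give compliers $Y(1)\sim(P_1-pQ)/(1-p)$. Their $Y(0)$ is never observed, and I set it to the constant that makes
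\begin{equation}\label{eq:match}
\E[Y(0)\mid S(1)=1,X]=m_0+\lambda(s_1)-\lambda(s_0).
\end{equation}
On $\mathcal X_{\rm hurt}$, choose $Q\le P_0/p$ with mean $m_1-\beta_\lambda$. Give always-takers $Y(0)\sim Q$ and $Y(1)\sim P_1$, and defiers $Y(0)\sim(P_0-pQ)/(1-p)$. On $\mathcal X_0$, give always-takers $Y(d)\sim P_d$. In these two cases the subjects with $S(1)=1$ are the always-takers, so \eqref{eq:match} holds as well. Set all remaining outcomes to zero.

This model generates the law of $W$. By \eqref{eq:match}, it satisfies Assumption \ref{as:M} with $\gamma=m_0-\lambda(s_0)$, and it has $\Delta^M=\beta=\beta_\lambda$.

\textbf{Step 2. The largest admissible cost.} Define $\rho^*(u,v)=\sup_{\lambda\in\Lambda}\{\lambda(u)-\lambda(v)\}$. It is nonnegative, obeys the triangle inequality, and is at most $L|u-v|$. The supremum may be taken over a countable dense subset of $\Lambda$, so \eqref{eq:adm} holds almost surely. Thus $\rho^*$ is admissible.

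If $\rho$ is admissible, every function with $\lambda(u)-\lambda(u')\le\rho(u,u')$ for all $u,u'$ belongs to $\Lambda$. Applying this to $\lambda=\rho(\cdot,v)$ gives $\rho\le\rho^*$. It also shows that
\[
\Lambda=\{\lambda:\lambda(u)-\lambda(v)\le\rho^*(u,v)\text{ for all }u,v\}.
\]

\textbf{Step 3. Duality.} The cost $\rho^*$ is continuous on a compact set. Kantorovich duality (Villani, 2009, Theorem 5.10) states that $T(\nu_0,\nu_1)$ is the supremum of $\int\lambda_0\,d\nu_0-\int\lambda_1\,d\nu_1$ over continuous pairs with $\lambda_0(u)-\lambda_1(v)\le\rho^*(u,v)$. For such a pair, $\lambda(u)=\inf_v\{\lambda_1(v)+\rho^*(u,v)\}$ belongs to $\Lambda$ and satisfies $\lambda_0\le\lambda\le\lambda_1$. Hence $T(\nu_0,\nu_1)=\max_{\lambda\in\Lambda}\int\lambda\,d(\nu_0-\nu_1)$. Interchanging $\nu_0$ and $\nu_1$ gives the lower endpoint. Convexity of $\Lambda$ gives the whole interval, and the definition of $\Lambda$ gives the inclusion in \eqref{eq:sharp}.

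\textbf{Step 4. Width.} Let $P$ be the outcome law in the trimmed arm and $\eta$ its function from Lemma \ref{lem:tilt}. If $|t|\le\sigma(1-p)/2$, then $0\le1+t\eta\le2-p\le1/p$. So $(1+t\eta)P$ is a probability measure dominated by $P/p$ whose mean is shifted by $t$. Since $1-p\ge|\tau|$, both right sides in \eqref{eq:adm} are at least $\sigma|\tau|/2$. This proves the lower bound on $\beta_U-\beta_L$. It also shows that $\min(L,\sigma/2)|u-v|$ is admissible. Therefore
\[
\min(L,\sigma/2)|u-v|\le\rho^*(u,v)\le L|u-v|,
\]
which gives the bounds on the width.

\textbf{Step 5. Strict improvement.} Let $w$ be balanced with $\E[w|\tau|]>0$. Since $w_A\ge\kappa$ and $w$ is bounded, $tw\le w_A$ for some $t>0$. For every $\lambda\in\Lambda$ we have $\E[w(\beta_\lambda-\delta^M)]=0$, and so
\[
\E[w_A\beta_\lambda]=\delta_A+\E[(w_A-tw)(\beta_\lambda-\delta^M)]
\le\beta_U-t\,\E[w\{\beta_U(X)-\delta^M\}]\le\beta_U-\frac{t\sigma}2\E[w|\tau|].
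\]
The lower endpoint is treated in the same way.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}

Below, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa$, $\bar y$, $b$, $K$ and the $C^4$ norms of $F$ and $H$.

\begin{lemma}[Moment errors]\label{lem:mom}
Fix first-stage estimates that obey the range restrictions of Assumption \ref{as:4}. For $g\in\{g_F,g_H\}$ and $\psi$ as in \eqref{eq:g},
\begin{gather*}
|g(\psi)|+|\widehat g(\psi)|\lesssim\|\psi\|_{C^1},\qquad
|\widehat g(\psi)-g(\psi)|\lesssim\|\psi\|_{C^2}\,e(X),\\
\big|\E[\widehat g(\psi)-g(\psi)\mid X]\big|\lesssim\|\psi\|_{C^2}\,e(X)^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The support of $b$ is bounded away from the axes. Hence $\psi(z)$, $\partial_d\psi(z)$ and $\psi(z)/z_d$ are $O(\|\psi\|_{C^1})$ on $[0,1]^2$ and have Lipschitz constants $O(\|\psi\|_{C^2})$. The factors $\delta$, $\xi_d$ and $\zeta_d$ are bounded, as are their estimates, and they are estimated with error $O(e)$. This proves the first two bounds.

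For the third, normalize $\|\psi\|_{C^2}=1$. Since $\E[\widehat\xi_d\mid X]=(\mu_d/\widehat\mu_d)(s_d-\widehat s_d)=s_d-\widehat s_d+O(e^2)$, Taylor's theorem gives $\E[\widehat g_F(\psi)\mid X]=\psi(s)+O(e^2)$. Next, write $\delta-\widehat\delta=r_0+r_1+r_2$, where
\[
r_1=\iint c\,d(P_1-\widehat P_1)\,d\widehat P_0,\qquad r_0=\iint c\,d\widehat P_1\,d(P_0-\widehat P_0),
\]
and $r_2=\iint c\,d(P_1-\widehat P_1)\,d(P_0-\widehat P_0)$. Both $r_0$ and $r_1$ are $O(e)$. The term $r_2$ is zero for means and $O(e^2)$ for ranks. We have $\E[\widehat\zeta_d\mid X]=(\mu_d/\widehat\mu_d)s_dr_d$, and by the Lipschitz property,
\[
\frac{\psi(\widehat s)}{\widehat s_d}\,\frac{\mu_d}{\widehat\mu_d}\,s_d=\psi(s)+O(e).
\]
Therefore $\E[\widehat g_H(\psi)\mid X]=\psi(s)(\widehat\delta+r_0+r_1)+O(e^2)=\psi(s)\delta+O(e^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
We may assume $\epsilon_N\ge N^{-1/2}$. Let $\mathbf F$ and $\mathbf H$ be the matrices of true coefficients with $j,k<J$, and let $F_J$ and $H_J$ be the corresponding partial sums.

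\textbf{Step 1. Truncation.} The function $F$ has compact support in the open square. Integrating by parts and applying Parseval's identity to $(1-\partial_0^2-\partial_1^2)^2F$ gives $\sum(1+j^2+k^2)^4F_{jk}^2\lesssim1$. Hence $\|F-F_J\|_{L^2}\lesssim J^{-4}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:c2}
\|F-F_J\|_{C^2}\lesssim\sum_{\max(j,k)\ge J}(1+j^2+k^2)|F_{jk}|\lesssim J^{-1}.
\end{equation}
The same bounds hold for $H$. Because the index set is symmetric,
\[
\int HF^\top-\tr(\mathbf H\mathbf F)=\int(H-H_J)(F-F_J)^\top=O(J^{-8})=o(N^{-1/2}).
\]
Likewise, $Z-\tr(\mathbf F^2)=o(N^{-1/2})$.

\textbf{Step 2. Estimation of the coefficients.} Fix a nonrandom $\psi$ and a fold. Condition on the other folds, on the event that this fold's estimates obey $\int e^2dP_X\le\epsilon_N^2$. By Lemma \ref{lem:mom}, the fold average of $\widehat g(\psi)-g(\psi)$ has conditional second moment
\begin{equation}\label{eq:fold}
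\lesssim\|\psi\|_{C^2}^2(\epsilon_N^4+\epsilon_N^2/N)\lesssim\|\psi\|_{C^2}^2\,\epsilon_N^4 .
\end{equation}
In addition, $\E_Ng(\psi)$ has variance $O(\|\psi\|_{C^1}^2/N)$. We have $\|\psi_{jk}\|_{C^m}\lesssim J^m$ for $m=1,2$. Summing these bounds over the $J^2$ entries and using Markov's inequality gives, in Frobenius norm,
\begin{equation}\label{eq:frob}
\|\widehat{\mathbf F}-\mathbf F\|^2+\|\widehat{\mathbf H}-\mathbf H\|^2=O_P(J^6\epsilon_N^4+J^4/N)=o_P(N^{-1/2}).
\end{equation}

\textbf{Step 3. Linearization.} By \eqref{eq:frob},
\[
\tr(\widehat{\mathbf H}\widehat{\mathbf F})-\tr(\mathbf H\mathbf F)=\sum_{j,k}(\widehat{\mathbf H}-\mathbf H)_{jk}F_{kj}+\sum_{j,k}(\widehat{\mathbf F}-\mathbf F)_{jk}H_{kj}+o_P(N^{-1/2}).
\]
Since $\sum F_{kj}\psi_{jk}=bF_J^\top$ and the moment functions are linear in $\psi$, the first sum equals $\E_N\widehat g_H(bF_J^\top)-\E g_H(bF_J^\top)$. By \eqref{eq:c2}, $bF_J^\top$ is bounded in $C^2$ and converges in $C^2$ to $\psi_F$. By \eqref{eq:fold}, replacing $\widehat g_H$ by $g_H$ costs $O_P(\epsilon_N^2)$. Replacing $bF_J^\top$ by $\psi_F$ in the centered average then costs $O_P(J^{-1}N^{-1/2})$. The second sum and the denominator are handled in the same way. With Step 1,
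\begin{align*}
\tr(\widehat{\mathbf H}\widehat{\mathbf F})&=\theta Z+(\E_N-\E)\{g_H(\psi_F)+g_F(\psi_H)\}+o_P(N^{-1/2}),\\
\widehat Z&=Z+2(\E_N-\E)g_F(\psi_F)+o_P(N^{-1/2}).
\end{align*}
Now $\E g_H(\psi_F)=\E g_F(\psi_H)=\theta Z$ and $\E g_F(\psi_F)=Z$, so $\E\chi=0$. Dividing the two expansions gives $\widehat\theta-\theta=\E_N\chi+o_P(N^{-1/2})$. Since $\chi$ is bounded, the central limit theorem applies.

\textbf{Step 4. Variance and coverage.} By Cauchy--Schwarz, \eqref{eq:c2} and \eqref{eq:frob},
\[
\|\widehat\psi_F-\psi_F\|_{C^1}\lesssim J^2\|\widehat{\mathbf F}-\mathbf F\|+J^{-1}=o_P(1),
\]
and similarly for $\widehat\psi_H$. The first two bounds of Lemma \ref{lem:mom} hold pointwise, so $|\widehat\chi_i-\chi_i|\le o_P(1)+O_P(1)\,e(X_i)$ uniformly in $i$. Conditioning fold by fold gives $\E_Ne^2=o_P(1)$. Hence $\E_N(\widehat\chi-\chi)^2=o_P(1)$ and $\widehat\Omega-\Omega=o_P(1)$. Coverage of the causal parameter follows from \eqref{eq:theta}.

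Every bound above holds along any sequence of laws in a class as described in the theorem. Along such a sequence $\chi$ is uniformly bounded and $\Omega$ is bounded away from zero, so Lindeberg's theorem applies. This proves uniformity.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ahn, H. and Powell, J. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics}, 58.
\item Andrews, D. and Schafgans, M. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies}, 65.
\item Angrist, J. (1997). Conditional independence in sample selection models. \emph{Economics Letters}, 54.
\item Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica}, 85.
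\item Behaghel, L., Cr\'epon, B., Gurgand, M. and Le Barbanchon, T. (2015). Please call again: Correcting nonresponse bias in treatment effect models. \emph{Review of Economics and Statistics}, 97.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32.
\item Chen, S. and Zhou, Y. (2010). Semiparametric and nonparametric estimation of sample selection models under symmetry. \emph{Journal of Econometrics}, 157.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.
\item Das, M., Newey, W. and Vella, F. (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies}, 70.
\item D'Haultf\oe uille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory}, 29.
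\item Escanciano, J.~C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics}, 7.
\item Heckman, J. (1979). Sample selection bias as a specification error. \emph{Econometrica}, 47.
\item Honor\'e, B. and Hu, L. (2020). Selection without exclusion. \emph{Econometrica}, 88.
\item Horowitz, J. and Manski, C. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63.
\item Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62.
\item Kim, D. and Lee, Y.~J. (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Annals of Statistics}, 24.
\item Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76.
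\item Mao, L. (2018). On causal estimation using U-statistics. \emph{Biometrika}, 105.
\item Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.
\item Poirier, A. and S\l oczy\'nski, T. (2024). Quantifying the internal validity of weighted estimands. Working paper.
\item Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica}, 57.
\item Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}. arXiv:2008.12720.
\item Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
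\end{list}

\end{document}
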